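# Exact adaptive rates for density estimation using beta and Dirichlet kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best $L^p$ rate that a beta kernel density estimator, or its Dirichlet kernel extension to the $d$-dimensional simplex, can achieve on a Hölder class when its bandwidth depends on the data. The result covers every dimension, every finite $p\ge1$ and every smoothness $\beta>0$. A Lepski-type procedure attains this rate without knowing the smoothness or the radius of the class, and an oracle that knows the density cannot improve on it. We also find the best rate for deterministic bandwidths, which settles a case left open by Bertin, Genest, Klutchnikoff and Ouimet. For some pairs $(p,\beta)$, our procedure is minimax although every deterministic bandwidth loses a power of $n$.

**Mathematics Subject Classification.** 62G05, 62G07, 62G20.

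**Keywords and phrases.** Beta kernels, Dirichlet kernels, adaptive estimation, minimax rates, Hölder spaces.

## 1. Introduction

The subject of this paper is the choice of the bandwidth of beta kernel density estimators. Chen [9] proposed these estimators to remove the boundary bias of convolution kernels on $[0,1]$. They are the one-dimensional case of the Dirichlet kernel estimators of Aitchison and Lauder [2], whose asymptotic theory is developed in [14].

Their minimax study began with Bertin and Klutchnikoff [5]. It was corrected and extended to dimension $d$ by Bertin, Genest, Klutchnikoff and Ouimet [4]. According to [4], a deterministic bandwidth depending on the smoothness $\beta\le2$ gives the minimax rate in $L^p$ loss if $p<3$, and also on part of the strip $3\le p<4$. No deterministic bandwidth does so if $p\ge4$ or $\beta>2$. The rest of the strip is left open there. An analogous gap remains in the recent work of Ouimet [13] on gamma kernels.

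Less is known when $\beta$ is unknown. Bertin and Klutchnikoff [6, Theorem 3.1] proved that a variant of Lepski's method [12] is adaptive for $d=1$ and $p\in\{1,2\}$. Their procedure uses the radius of the Hölder class. It requires $\beta$ to stay above a prescribed positive number if $p=1$, and above a prescribed number larger than $1/2$ if $p=2$. An extension to $d\le3$, for $p=2$ and $d/2<\beta\le2$, is sketched in [4, Remark 2]. Other boundary kernels give adaptive estimators on the cube for all $p$ and $\beta$ [3], but this does not tell us what beta kernels can achieve.

Our goal is to answer that question for all $d\ge1$, $p\in[1,\infty)$ and $\beta>0$. We construct a selection rule, bound its risk, and prove a matching lower bound for every possible choice of bandwidth. In particular, the conclusion of [6] extends to every dimension and every $p\le3$, uniformly over the whole interval $0<\beta\le2$ and with unknown radius.

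In the strip $3<p<4$, with $\beta\le2$, there are two different thresholds. A deterministic bandwidth can be minimax if and only if
$$\beta\ge d\,\frac{p-3}{p-2}.$$
A data-driven bandwidth can be minimax if and only if
$$\beta>d\,\frac{p-3}{2},$$
with equality allowed when $d=1$. The difference comes from the rare samples in which one observation lies unusually close to the boundary. Such samples dominate the risk of a deterministic bandwidth, whereas a selection rule can detect them and smooth more.

Section 2 describes the model and the rates. The procedure and the results are given in Section 3. The main proofs are in Section 4, and the lemmas they use are proved in Section 5.

## 2. Statistical model

### 2.1. Density estimation

We observe i.i.d. random variables $X_1,\dots,X_n$ with density $f$ on
$$\mathbb S=\{s\in[0,1]^d:\ s_1+\dots+s_d\le1\}.$$
For $s\in\mathbb S$ we put $s_0=1-s_1-\dots-s_d$. We write $|x|_1$ for the $\ell^1$ norm on $\mathbb R^d$, $|B|$ for the Lebesgue measure of a set $B$, and $\|\cdot\|_p$ for the norm of $L^p(\mathbb S)$. The exponent $p\in[1,\infty)$ is fixed.

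### 2.2. Assumption on the density

Let $\beta,L>0$, and let $m_\beta$ be the largest integer strictly less than $\beta$. The class $\Sigma(\beta,L)$ consists of the $m_\beta$ times differentiable densities on $\mathbb S$ whose partial derivatives $Df$ of order $m_\beta$ satisfy
$$|Df(x)-Df(y)|\le L|x-y|_1^{\beta-m_\beta},\qquad x,y\in\mathbb S.$$
Both $\beta$ and $L$ are unknown.

### 2.3. Minimax estimation

The maximal risk of an estimator $\tilde f$ is
$$R_{n,p}(\tilde f,\Sigma(\beta,L))=\sup_{f\in\Sigma(\beta,L)}\big(\mathbb E_f\|\tilde f-f\|_p^p\big)^{1/p}.$$
Its infimum over all estimators is of order $\varphi_n(\beta)=n^{-\beta/(2\beta+d)}$, see [11] and [4, (3)].

For a bandwidth $b\in(0,1]$, the Dirichlet kernel estimator is
$$\tilde f_b(s)=\frac1n\sum_{k=1}^nK_{s,b}(X_k),\qquad K_{s,b}(x)=\Gamma(1/b+d+1)\prod_{i=0}^d\frac{x_i^{s_i/b}}{\Gamma(s_i/b+1)}.$$
For $d=1$ this is the beta kernel estimator of [6]. We write $K_bg(s)=\int K_{s,b}(x)g(x)\,dx$, so that the stochastic error is $\xi_b=\tilde f_b-K_bf$. Throughout the paper,
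$$h=h(b)=b^{d/2},\qquad \alpha=\frac{\min(\beta,2)}{d}.$$
With this notation the bias is $O(h^\alpha)$. Finally, set
$$\Pi_b(s)=\prod_{i=0}^d(s_i+b),\qquad \Pi=\Pi_0,\qquad v_b=h\,\Pi_b^{1/2}.$$
The quantity $v_b(s)$ measures the volume over which $K_{s,b}$ spreads its mass. Expanding the product gives
$$v_b\ge h\sqrt{\Pi+h^2}\ge h^2.\tag{2.1}$$

### 2.4. Adaptive estimation

A data-driven bandwidth is a measurable function of the sample with values in $(0,1]$. We look for one that achieves the best possible rate on every class $\Sigma(\beta,L)$ simultaneously. To describe this rate, let $\ell_n=(\log n)^{d-1}$ and
$$\gamma_n=\begin{cases}n^{-\frac{\alpha}{2\alpha+1}}&\text{if }p<4,\\ \big(n^{-1}(\log n)^{d/2}\big)^{\frac{\alpha}{2\alpha+1}}&\text{if }p=4,\\ n^{-\frac{p\alpha}{2(p\alpha+p-2)}}&\text{if }p>4,\end{cases}\qquad \sigma_n=\left(\frac{\ell_n^{\,p-1}}{n^{p+1}}\right)^{\frac{\alpha}{2(p\alpha+p-1)}}.$$
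For $p>3$, let also $\tau_n=n^{-(p-1)\alpha/(p\alpha+2p-4)}$. The optimal rates for data-driven and for deterministic bandwidths will be, respectively,
$$\psi_n(\beta)=\begin{cases}\max(\gamma_n,\sigma_n)&\text{if }p\alpha<2,\\ \gamma_n&\text{otherwise,}\end{cases}\qquad \rho_n(\beta)=\begin{cases}\max(\gamma_n,\tau_n)&\text{if }p\alpha<2\text{ and }p>3,\\ \gamma_n&\text{otherwise.}\end{cases}$$
In all cases, $\gamma_n\ge n^{-\alpha/(2\alpha+1)}\ge n^{-2/5}$.

## 3. Procedure of estimation and main results

As in [6], we increase the bandwidth until two estimators differ significantly. Here the differences are measured away from the boundary, and the threshold reacts to observations close to the boundary.

### 3.1. Construction of a grid

Let
$$\mathscr B=\{b=2^{-j},\ j\in\mathbb N:\ n^{-1}(\log n)^{6d}\le h(b)\le n^{-1/6}\}.$$
Put $u_n=1/(n\ell_n)$ and $\hat u=\min\{u_n,\Pi(X_1),\dots,\Pi(X_n)\}$. Define $\hat V(b)=G(b)+\hat D(b)$, where
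$$G(b)=\begin{cases}(nh)^{-1/2}&\text{if }p<4,\\ (nh)^{-1/2}\log^{d/4}(e/b)&\text{if }p=4,\\ n^{-1/2}h^{2/p-1}&\text{if }p>4,\end{cases}\qquad \hat D(b)=\frac1n\Big(h\sqrt{\hat u+h^2}\Big)^{\frac1p-1}.$$
The function $\hat V$ is decreasing. We select from $\hat{\mathscr B}=\{b\in\mathscr B:\hat V(b)\le1\}$.

### 3.2. Admissible bandwidths

Let $\mathbb S_b=\{s\in\mathbb S:\min_{0\le i\le d}s_i\ge\sqrt b\}$, and let $\|\cdot\|_{p,b}$ be the norm of $L^p(\mathbb S_b)$. With $b_0=n^{-1/(4d)}$, set
$$\hat Q=2+\max\{\tilde f_{b_0}(s):s\in\mathbb S\cap b_0\mathbb Z^d\}.$$
Fix $\kappa\ge2\kappa_0+4$, where $\kappa_0=\kappa_0(d,p)$ is the constant of Proposition 3.5 below. The set of admissible bandwidths is
$$\mathscr A=\Big\{b\in\hat{\mathscr B}:\ \|\tilde f_{a'}-\tilde f_a\|_{p,a}\le\kappa\,\hat Q^{1/2}\,\hat V(a)\ \text{ for all }a\le a'\le b\text{ in }\hat{\mathscr B}\Big\}.$$

### 3.3. Data-driven choice of the estimator

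Set $\hat b=\max\mathscr A$ and $\hat f=\tilde f_{\hat b}$. For $n\ge n_0(d,p)$, the set $\hat{\mathscr B}$ always contains $\max\mathscr B$, and its smallest element is admissible. For smaller $n$ we take $\hat b=1$. The procedure depends on neither $\beta$ nor $L$.

### 3.4. Statement of the results

**Theorem 3.1.** *For every $d\ge1$, $p\in[1,\infty)$ and $L>0$,*
$$\limsup_{n\to\infty}\ \sup_{0<\beta\le2}\ \psi_n(\beta)^{-1}R_{n,p}(\hat f,\Sigma(\beta,L))<\infty.$$
*For each fixed $\beta>2$, we also have $R_{n,p}(\hat f,\Sigma(\beta,L))=O(\psi_n(\beta))$.*

No bandwidth gives a better rate, even if it depends on both the sample and $f$.

**Theorem 3.2.** *For every $d\ge1$, $p\in[1,\infty)$ and $\beta,L>0$, there is $c>0$ such that, for $n$ large enough,*
$$\sup_{f\in\Sigma(\beta,L)}\mathbb P_f\Big(\inf_{0<b\le1}\|\tilde f_b-f\|_p\ge c\,\psi_n(\beta)\Big)\ge c.$$

**Theorem 3.3.** *For every $d\ge1$, $p\in[1,\infty)$ and $\beta,L>0$, as $n\to\infty$,*
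$$\inf_{0<b\le1}R_{n,p}(\tilde f_b,\Sigma(\beta,L))\asymp\rho_n(\beta).$$

**Corollary 3.4.** *Let $L>0$.*

1. *If $p\le3$, then $\limsup_n\sup_{0<\beta\le2}\varphi_n(\beta)^{-1}R_{n,p}(\hat f,\Sigma(\beta,L))<\infty$.*
2. *Some data-driven bandwidth attains the minimax rate on $\Sigma(\beta,L)$ if and only if $p<4$, $\beta\le2$, and either $\beta>d(p-3)/2$, or $d=1$ and $\beta=(p-3)/2$. In that case $\hat b$ attains it.*
3. *Some deterministic bandwidth attains the minimax rate on $\Sigma(\beta,L)$ if and only if $\beta\le2$, and either $p\le3$, or $3<p<4$ and $\beta\ge d(p-3)/(p-2)$.*

Theorem 3.1 rests on two bounds for the stochastic error. The first is a concentration inequality away from the boundary. The second holds on the whole simplex, conditionally on $\hat u$.

**Proposition 3.5.** *There are $\kappa_0$ and $n_0$, depending only on $d$ and $p$, such that for $n\ge n_0$, every bounded density $f$ and all $b\le b'$ in $\mathscr B$,*
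$$\mathbb P_f\big(\|\xi_{b'}\|_{p,b}>\kappa_0\|f\|_\infty^{1/2}\hat V(b)\big)\le e^{-(\log n)^2}.$$

**Proposition 3.6.** *Let $\|f\|_\infty\le M$. There are $C$ and $n_0$, depending only on $d$, $p$ and $M$, such that for $n\ge n_0$ and $b\in\mathscr B$,*
$$\mathbb E_f\big[\|\xi_b\|_p^p\ \big|\ \hat u\big]\le C\,\hat V(b)^p\qquad\text{almost surely}.$$

### 3.5. Comments

Since $|\mathbb S|\le1$, the risk increases with $p$. The single estimator constructed with $p=3$ therefore satisfies the conclusion of [6, Theorem 3.1] for all losses $p\in[1,3]$ at once.

To illustrate the two thresholds, take $d=1$, $p=7/2$ and $\beta=1/4$. Then $\hat f$ has the minimax rate $n^{-1/6}$. The best deterministic bandwidth, chosen with knowledge of $\beta$ and $L$, has the slower rate $n^{-5/31}$.

In part 3 of the corollary, the new points are necessity in the strip and the case of equality. Sufficiency under a strict inequality can be extracted from the moment bound [4, (A.7)], although a smaller region is stated there. Its analogue for gamma kernels is [13, Theorem 1].

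The pairwise form of $\mathscr A$ is taken from [6]. Random thresholds for $L^p$ losses were used by Goldenshluger and Lepski [10] and in [3], and Proposition 3.5 follows the usual duality approach to $L^p$ norms of empirical processes. We have not optimized the constant $\kappa$ or calibrated it numerically.

## 4. Proof of main results

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on $d$ and $p$, and on $L$ and $\kappa$ where these occur. Any further dependence is indicated. The sample size is assumed larger than a number with the same dependence.

We record three elementary facts. First, $G(b)^p\ge n^{-p/2}h^{2-p}$ for every $p$, and $\hat D(b)^p\le n^{-p}h^{2-2p}$. Hence
$$\hat D(b)\le G(b)\quad\text{if }nh^2\ge1.\tag{4.1}$$
Second, $G$ and $\hat D$ decrease geometrically along the grid, except that $\hat D=1/n\le G$ when $p=1$. Hence
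$$\sum_{b'\in\mathscr B,\ b'\ge b}\hat V(b')^p\le C\hat V(b)^p,\qquad b\in\mathscr B.\tag{4.2}$$
Third, if $u=tu_n$ with $0<t\le1$, then
$$nu\log^{d-1}(e/u)\le Ct\log^{d-1}(e/t)\le C.\tag{4.3}$$

### 4.1. Proof of Theorem 3.1

By Lemma 5.4, the case $\beta>2$ follows from the case $\beta=2$. Let $0<\beta\le2$ and $f\in\Sigma(\beta,L)$, so that $h^\alpha=b^{\beta/2}$.

*A reference bandwidth.* Put
$$h_1=\gamma_n^{1/\alpha},\qquad h_2=\big(n^{-p}\hat u^{(1-p)/2}\big)^{1/(p\alpha+p-1)}.$$
Then $G(b)\le Ch^\alpha$ if $h\ge h_1$, and $\hat D(b)\le h^\alpha$ if $h\ge h_2$. Let $b^\circ$ be the smallest element of $\mathscr B$ such that
$$h(b^\circ)\ge\max\{h_1,\min(h_2,n^{-1/2})\}.$$
It exists because $h_1=o(n^{-1/6})$ uniformly in $\beta$. By (4.1), there is a constant $C_1$ with
$$\hat V(b^\circ)\le C_1(b^\circ)^{\beta/2}.\tag{4.4}$$
We claim that
$$\mathbb E_f(b^\circ)^{p\beta/2}\le C\psi_n^p.\tag{4.5}$$

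The lower end of the grid contributes at most $C\varphi_n^p\le C\gamma_n^p$. Indeed, uniformly in $\alpha\in(0,2]$,
$$\frac{(n^{-1}(\log n)^{6d})^\alpha}{\varphi_n}\le\exp\Big(6d\alpha\log\log n-\tfrac25\alpha^2\log n\Big)\le C.$$
If $p\alpha\ge2$, then $h_1\ge n^{-1/2}$, and (4.5) follows. If $p\alpha<2$, write
$$h_2^{p\alpha}=\sigma_n^p\Big(\frac{u_n}{\hat u}\Big)^\theta,\qquad\theta=\frac{(p-1)p\alpha}{2(p\alpha+p-1)}\le\frac{p-1}{p+1}<1.$$
A union bound, Lemma 5.2 and (4.3) give $\mathbb P_f(\hat u\le tu_n)\le Ct\log^{d-1}(e/t)$ for $t<1$. Thus $\mathbb E_fh_2^{p\alpha}\le C\sigma_n^p$, which proves (4.5).

Every point of $\mathbb S$ is within $\ell^1$ distance $db_0$ of $\mathbb S\cap b_0\mathbb Z^d$. Using Lemma 5.4, we can therefore fix a constant $\Lambda\ge\max(1,C_1)$ such that, for all $b\le1$,
$$\|K_bf-f\|_\infty\le\Lambda b^{\beta/2},\qquad \max_{\mathbb S\cap b_0\mathbb Z^d}K_{b_0}f\ge\|f\|_\infty-\Lambda b_0^{\beta/2}.\tag{4.6}$$

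*First case: $\Lambda b_0^{\beta/2}>1$.* Here $\psi_n\ge n^{-\beta/d}\ge\Lambda^{-8}$, so it suffices to show that the risk is bounded. The set $\hat{\mathscr B}$ is a function of $\hat u$, and $\hat V\le1$ on it. Proposition 3.6 and (4.2) give
$$\mathbb E_f\|\hat f-f\|_p^p\le C+C\,\mathbb E_f\sum_{b\in\hat{\mathscr B}}\|\xi_b\|_p^p\le C.$$

*Second case: $\Lambda b_0^{\beta/2}\le1$.* Define
$$b^*=\min\{b\in\mathscr B:\hat V(b)\le\Lambda b^{\beta/2}\},\qquad \Xi=\max_{b\in\mathscr B,\ b\ge b^*}\|\xi_b\|_p.$$
By (4.4), $b^*\le b^\circ$. Since $\max\mathscr B\le b_0$, we have $b^*\in\hat{\mathscr B}$. As $b^*$ is a function of $\hat u$, Proposition 3.6, (4.2) and (4.5) yield
$$\mathbb E_f\Xi^p\le C\,\mathbb E_f\hat V(b^*)^p\le C\,\mathbb E_f(b^*)^{p\beta/2}\le C\psi_n^p.\tag{4.7}$$

Let $\Omega$ be the event on which both of the following hold:

- $\|\xi_{a'}\|_{p,a}\le\kappa_0\|f\|_\infty^{1/2}\hat V(a)$ for all $a\le a'$ in $\mathscr B$;
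- $|\xi_{b_0}|\le1$ on $\mathbb S\cap b_0\mathbb Z^d$.

Lemma 5.1 and (2.1) give $K_{s,b_0}\le Cn^{1/4}$. By Hoeffding's inequality, the second condition fails with probability at most $Cn^{1/4}e^{-c\sqrt n}$. Together with Proposition 3.5, this shows that $\mathbb P_f(\Omega^c)$ decays faster than any power of $n$. Since $\|\hat f-f\|_\infty\le Cn^2$, the contribution of $\Omega^c$ is negligible.

On $\Omega$, (4.6) implies $\|f\|_\infty\le\hat Q\le\|f\|_\infty+3$. Let $a<a'\le b^*$ belong to $\hat{\mathscr B}$. By minimality of $b^*$,
$$\Lambda(b^*)^{\beta/2}\le2\Lambda(b^*/2)^{\beta/2}\le2\hat V(b^*/2)\le2\hat V(a).$$
Consequently,
$$\|\tilde f_{a'}-\tilde f_a\|_{p,a}\le2\kappa_0\hat Q^{1/2}\hat V(a)+2\Lambda(b^*)^{\beta/2}\le\kappa\hat Q^{1/2}\hat V(a).$$
So $b^*$ is admissible and $\hat b\ge b^*$. The admissibility of $\hat b$ then gives
$$\|K_{\hat b}f-f\|_{p,b^*}\le\|\tilde f_{\hat b}-\tilde f_{b^*}\|_{p,b^*}+2\Xi+\Lambda(b^*)^{\beta/2}\le C(b^*)^{\beta/2}+2\Xi.$$
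Lemma 5.5 extends this bound, up to a constant, from $\mathbb S_{b^*}$ to $\mathbb S$. Adding $\|\xi_{\hat b}\|_p\le\Xi$, we obtain on $\Omega$
$$\|\hat f-f\|_p\le C\big((b^*)^{\beta/2}+\Xi\big).$$
The theorem follows from (4.7). ∎

### 4.2. Proof of Proposition 3.5

We use the following consequence of Bousquet's inequality [8]. Let $Z=\sup_\phi\sum_k\phi(X_k)$, where the supremum is over a countable family of centered functions with $|\phi|\le A$ and $n\mathbb E\phi(X_1)^2\le\Theta^2$. Then
$$\mathbb P\big(Z>2\mathbb EZ+\Theta\sqrt{2y}+\tfrac43Ay\big)\le e^{-y},\qquad y>0.\tag{4.8}$$
By duality, $Z=\|\xi_{b'}\|_{p,b}$ has this form with $\phi=n^{-1}(\phi_g-\mathbb E_f\phi_g(X_1))$, where
$$\phi_g(x)=\int_{\mathbb S_b}g(s)K_{s,b'}(x)\,ds$$
and $g$ ranges over a countable norming subset of the dual unit ball.

Write $h=h(b)$, $G=G(b)$ and $M=\|f\|_\infty\ge1$. Define $D$ by $D^p=n^{-(p+1)/2}h^{1-p}$. If $nh^2\le1$, then $\hat u+h^2\le2/n$, so $D\le\sqrt2\hat D(b)$. If $nh^2\ge1$, then $D^p\le n^{-p/2}h^{2-p}\le G^p$. In both cases,
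$$G+D\le3\hat V(b).\tag{4.9}$$

*The mean.* We have $v_{b'}\ge v_b$ and $G(b')\le G$. By Lemma 5.3,
$$\mathbb E_fZ^p\le CM^{p/2}\big(G^p+J(b,\mathbb S_b)\big),$$
and $J(b,\mathbb S_b)\le CG^p$ if $p\le3$. If $p>3$, we use $\Pi\ge2^{-d-1}\Pi_{\sqrt b}$ on $\mathbb S_b$, Lemma 5.2 and $h\ge1/n$ to get
$$J(b,\mathbb S_b)\le C(nh)^{1-p}h^{(3-p)/2}\le CD^p.$$
Hence $\mathbb E_fZ\le CM^{1/2}(G+D)$.

*The envelope.* One coordinate of each $s\in\mathbb S$ is at least $1/(d+1)$, so $v_{b'}\ge ch^{3/2}$ on $\mathbb S_b$. By Hölder's inequality and Lemma 5.1, we may take $A=Cn^{-1}h^{-\frac32(1-1/p)}$. Then $A\le C(nh)^{-1/2}G$ if $p\le3$, and $A\le C(nh)^{-1/3}D$ if $p>3$. Since $nh\ge(\log n)^6$, we get $A(\log n)^2\le C(G+D)$.

*The variance.* Let $\|w\|_2\le1$. Lemma 5.1 gives $\|K_{b'}w\|_2\le C$, and $|K_{b'}w|^2\le K_{b'}(w^2)\le Ch^{-3/2}$ on $\mathbb S_b$. Therefore
$$\|\phi_g\|_2\le\sup_{\|w\|_2\le1}\|K_{b'}w\|_{p,b}\le Ch^{-\frac34(1-2/p)_+}.$$
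For every $p$, the right side is at most $Cn^{1/2}h^{1/8}G$. So we may take $\Theta=CM^{1/2}h^{1/8}G$. Since $h\le n^{-1/6}$, we get $\Theta\log n\le CM^{1/2}G$.

It remains to apply (4.8) with $y=(\log n)^2$, and then (4.9). ∎

### 4.3. Proof of Proposition 3.6

Constants may here depend on $M$. The variables $\Pi(X_k)$ have a continuous distribution. If $\hat u<u_n$, let $I$ be the almost surely unique index with $\Pi(X_I)=\hat u$. Otherwise let $I=0$, with $X_0$ a constant. Then $\hat u$ is a function of $(I,X_I)$, and it suffices to prove the bound conditionally on this pair.

Under this conditioning, the $m\in\{n-1,n\}$ observations with index $k\ne I$ are i.i.d. with density
$$g=\frac{f\mathbf 1_{\{\Pi>\hat u\}}}{1-F},\qquad F=\int_{\{\Pi\le\hat u\}}f\le\frac Cn.$$
The bound on $F$ comes from Lemma 5.2 and (4.3). In particular, $g\le2M$. With $w=(m/n)g-f$, we have $\xi_b=\Delta_1+\Delta_2+\Delta_3$, where
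$$\Delta_1=\frac{\mathbf 1_{\{I\ne0\}}}nK_{\cdot,b}(X_I),\qquad\Delta_2=K_bw,\qquad\Delta_3=\frac1n\sum_{k\ne I}\big(K_{\cdot,b}(X_k)-K_bg\big).$$

*Study of $\Delta_1$.* By Lemma 5.1, $\|K_{\cdot,b}(x)\|_p^p\le Cv_b(x)^{1-p}$. So (2.1) gives $\|\Delta_1\|_p\le C\hat D(b)$.

*Study of $\Delta_2$.* We have $\|w\|_1\le C/n$ and $\|w\|_\infty\le C$. By Lemma 5.1 and (2.1), $\|\Delta_2\|_1\le C/n$ and $\|\Delta_2\|_\infty\le C/\max(1,nh^2)$. Since $\hat u\le1/n$, we also have $nh\sqrt{\hat u+h^2}\le\sqrt2\max(1,nh^2)$. Hence
$$\|\Delta_2\|_p^p\le Cn^{-1}\max(1,nh^2)^{1-p}\le C\hat D(b)^p.$$

*Study of $\Delta_3$.* By Lemma 5.3, the conditional mean of $\|\Delta_3\|_p^p$ is at most $C(G(b)^p+J)$, where $J=J(b,\{\Pi>\hat u\})$. The same lemma gives $J\le CG(b)^p$ if $p\le3$ or $nh^2\ge1$.

Suppose that $p>3$ and $nh^2<1$. If $\hat u\le h^2$, then
$$J\le Cn^{1-p}h^{4-2p}\le Cn^{-p}h^{2-2p}\le C\hat D(b)^p.$$
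If $\hat u>h^2$, then Lemma 5.2 and (4.3) give
$$J\le C(nh)^{1-p}\hat u^{(3-p)/2}\log^{d-1}(e/\hat u)\le Cn^{-p}(h\sqrt{\hat u})^{1-p}\le C\hat D(b)^p.\qquad∎$$

### 4.4. Proof of Theorem 3.2

In this subsection and the next, constants may depend on $\beta$. Call a density *flat* if $d!/2\le f\le2\,d!$. Define $a$ by $h(a)^\alpha=\psi_n$. We show that there is $\varepsilon>0$ such that every flat $f\in\Sigma(\beta,L)$ satisfies
$$\mathbb P_f\Big(\inf_{0<b\le\varepsilon a}\|\tilde f_b-f\|_p\ge c\psi_n\Big)\ge c.\tag{4.10}$$
The theorem then follows by taking for $f$ the density of Lemma 5.7 with $a_n=\varepsilon a$, which handles all $b>\varepsilon a$ with probability tending to one.

If $p\ge4$ and $p\alpha<2$, then $\gamma_n=o(\sigma_n)$, because
$$p(p\alpha+p-1)-(p+1)(p\alpha+p-2)=2-p\alpha>0.$$
The two cases below are therefore exhaustive.

*First case: $\psi_n=\gamma_n$, and either $p<4$ or $p\alpha\ge2$.* Let $m$ be the largest integer with $a(m+1)^2\le1/(2d)$, so that $m\asymp a^{-1/2}$. Consider the disjoint boxes
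$$B_k=\prod_{i=1}^d\big[ak_i^2,\ a(k_i+1)^2\big),$$
where the integers $k_i$ range over $[m/2,m]$ if $p<4$, and over $[1,m]$ if $p\ge4$.

All these boxes satisfy $n|B_k|\ge1$. Indeed, $n|B_k|\asymp nh(a)\to\infty$ if $p<4$, and $|B_k|\ge h(a)^2\ge1/n$ if $p\ge4$. Let $\omega_k=n^{-p/2}|B_k|^{1-p/2}$ and $\omega=\sum_k\omega_k$. Summing coordinate by coordinate over the chosen range gives
$$\omega=n^{-p/2}\Big(\sum_j\big(a(2j+1)\big)^{1-p/2}\Big)^d\asymp G(a)^p\asymp\gamma_n^p.$$

Let $W_k$ be the variable associated with $B_k$ in Lemma 5.8, and put $\overline W=\sum_k\omega_kW_k/\omega$. By Hölder's and Jensen's inequalities, for all $b\le\varepsilon_0a$,
$$\|\xi_b\|_p^p\ge\sum_k|B_k|^{1-p}\Big|\int_{B_k}\xi_b\Big|^p\ge\sum_k\omega_kW_k^p\ge\omega\overline W^{\,p}.$$
Lemma 5.8 gives $\mathbb E_f\overline W\ge c$ and $\mathbb E_f\overline W^2\le C$. By the Paley–Zygmund inequality, $\inf_{b\le\varepsilon_0a}\|\xi_b\|_p\ge c\gamma_n$ with probability at least $c$. For $b\le\varepsilon a$, the bias is at most $C\varepsilon^{d\alpha/2}\gamma_n$. Choosing $\varepsilon\le\varepsilon_0$ small enough proves (4.10).

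*Second case: $p\alpha<2$ and $\psi_n=\sigma_n$.* Since $p+1>p\alpha+p-1$, we have $a^d=h(a)^2\le n^{-1-\eta}$ for some $\eta\in(0,1)$. Put $t=u_n^{1/d}$ and $\eta'=\eta/(2d^2)$, and let
$$E=\{x:\ t\le x_i\le tn^{\eta'}\text{ for }1\le i<d,\quad u_n/2\le x_1\cdots x_d\le u_n\}.$$
On $E$, the coordinates $x_1,\dots,x_d$ lie between $tn^{-(d-1)\eta'}/2\ge a$ and $tn^{\eta'}\le1/(4d)$. Moreover,
$$|E|=\tfrac12u_n(\eta'\log n)^{d-1}\ge c/n.$$
So $E$ contains an observation $x$ with probability at least $c$. For all $b\le a$, we then have $nh(b)\sqrt{x_1\cdots x_d}\le n^{-\eta/2}$, and Lemma 5.9 gives
$$\|\tilde f_b-f\|_p^p\ge cn^{-p}\big(h(a)\sqrt{u_n}\big)^{1-p}=c\sigma_n^p.$$
This proves (4.10). ∎

### 4.5. Proof of Theorem 3.3

Define $a$ by $h(a)^\alpha=\rho_n$. Lemmas 5.3 and 5.4 give
$$\mathbb E_f\|\tilde f_a-f\|_p^p\le C\big(\rho_n^p+G(a)^p+J(a,\mathbb S)\big),$$
and $G(a)\le C\gamma_n$. If $p\alpha\ge2$, then $nh(a)^2\ge1$. So Lemma 5.3 gives $J(a,\mathbb S)\le CG(a)^p$ whenever $p\le3$ or $p\alpha\ge2$. In the remaining case, $J(a,\mathbb S)\le Cn^{1-p}h(a)^{4-2p}\le C\tau_n^p$. This proves the upper bound.

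Theorem 3.2 gives the lower bound $c\gamma_n$. It remains to treat the case $p>3$, $p\alpha<2$ and $\rho_n=\tau_n$, in which $nh(a)^2\to0$. Bandwidths $b>a$ are handled by Lemma 5.7.

For $b\le a$, let $f$ be uniform. The box $[b,2b]^d$ has volume $h^2$, so it contains an observation with probability at least $cnh^2$. By Lemma 5.9,
$$\mathbb E_f\|\tilde f_b-f\|_p^p\ge c\,nh^2\cdot n^{-p}h^{2-2p}\ge cn^{1-p}h(a)^{4-2p}=c\tau_n^p.\qquad∎$$

### 4.6. Proof of Corollary 3.4

If $p\ge4$ or $\beta>2$, then $\gamma_n/\varphi_n\to\infty$. Otherwise $\gamma_n=\varphi_n$, which we now assume.

If $p\alpha\ge2$, then $\psi_n=\rho_n=\varphi_n$. Moreover $\alpha>1/2$, so the conditions of parts 2 and 3 hold. If $p\alpha<2$, we use
$$\log\frac{\sigma_n}{\varphi_n}=\frac{\alpha}{2(p\alpha+p-1)}\left(\frac{p-3-2\alpha}{2\alpha+1}\log n+(p-1)\log\ell_n\right).$$
Together with Theorems 3.1 and 3.2, this gives part 2.

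When $p\le3$, the right side is positive only if $\alpha\le C\log\log n/\log n$. It is then at most $(\alpha/2)\log\ell_n\le C$. This gives part 1.

Finally, for $p>3$, we have $\tau_n=O(\varphi_n)$ if and only if $(p-1)(2\alpha+1)\ge p\alpha+2p-4$, that is, $\alpha(p-2)\ge p-3$. Part 3 follows from Theorem 3.3. ∎

## 5. Auxiliary results

For $s\in\mathbb S$ and $x$ in the interior of $\mathbb S$, let $\mathrm{KL}(s,x)=\sum_{i=0}^ds_i\log(s_i/x_i)$. We use the standard inequalities
$$\sum_{i=0}^d(\sqrt{s_i}-\sqrt{x_i})^2\le\mathrm{KL}(s,x)\le\sum_{i=0}^d\frac{(s_i-x_i)^2}{x_i}.\tag{5.1}$$
Bounds on the maximum of the kernel appear in [4, 14]. We need the following more detailed form.

**Lemma 5.1.** *For $0<b\le2$, with constants depending only on $d$,*
$$K_{s,b}(x)\asymp\frac{e^{-\mathrm{KL}(s,x)/b}}{v_b(s)},\qquad K_{s,b}(x)\le\frac{C}{\max(v_b(s),v_b(x))},\qquad\int_{\mathbb S}K_{s,b}(x)\,ds\le C.$$
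*The operator $K_b$ has norm at most $C$ on every $L^q(\mathbb S)$. If $b\le1$, then $|b\,\partial_bK_{s,b}(x)|\le CK_{s,2b}(x)$.*

*Proof.* Let $r(z)=z^ze^{-z}/\Gamma(z+1)$ and $N=1/b$. Direct substitution shows that
$$K_{s,b}(x)=e^{-N\,\mathrm{KL}(s,x)}\,\frac{\prod_{i=0}^dr(Ns_i)}{r(N)}\prod_{j=1}^d(N+j).\tag{5.2}$$
Stirling's formula gives $r(z)\asymp(1+z)^{-1/2}$ for $z\ge0$. This proves the first estimate, and hence the bound by $C/v_b(s)$.

Put $y_i=|\sqrt{s_i}-\sqrt{x_i}|/\sqrt b$. Then $\sqrt{x_i+b}\le(1+y_i)\sqrt{s_i+b}$. By (5.1),
$$v_b(x)K_{s,b}(x)\le C\prod_{i=0}^d(1+y_i)e^{-y_i^2}\le C.$$

The simplex is covered by the sets $\mathbb S^{(j)}=\{s_j\ge1/(d+1)\}$, $0\le j\le d$. On $\mathbb S^{(j)}$ we use the coordinates $(s_i)_{i\ne j}$, a change of variables that preserves volume. This gives
$$\int_{\mathbb S^{(j)}}K_{s,b}(x)\,ds\le C\prod_{i\ne j}\int_0^\infty e^{-(\sqrt t-\sqrt{x_i})^2/b}\frac{dt}{\sqrt{bt}}\le C.$$
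The operator bound follows from $|K_bw|^q\le K_b|w|^q$.

Finally, convexity of $\log\Gamma$ gives $\log z\le(\log\Gamma)'(z+1)\le\log(z+1)$. Hence
$$|zr'(z)/r(z)|\le1,\qquad z>0.\tag{5.3}$$
By (5.2), $|b\,\partial_b\log K_{s,b}(x)|\le C+\mathrm{KL}(s,x)/b$. We conclude using $(1+y)e^{-y}\le2e^{-y/2}$ and $v_{2b}\le Cv_b$. ∎

**Lemma 5.2.** *For $b,u\in(0,1]$ and $q>0$, with constants depending on $d$ and $q$,*
$$\int_{\mathbb S}\Pi_b^{-q}\le C\begin{cases}1&\text{if }q<1,\\ \log^d(e/b)&\text{if }q=1,\\ b^{d(1-q)}&\text{if }q>1,\end{cases}\qquad|\{\Pi\le u\}|\le Cu\log^{d-1}(e/u).$$
*If $q>1$, then $\int_{\{\Pi>u\}}\Pi^{-q}\le Cu^{1-q}\log^{d-1}(e/u)$.*

*Proof.* On each $\mathbb S^{(j)}$, the first integral is at most $C\big(\int_0^1(t+b)^{-q}dt\big)^d$. On the same set, $\Pi\le u$ implies $\prod_{i\ne j}s_i\le(d+1)u$. For $t\le1$, the set $\{y\in[0,1]^d:\prod_i y_i\le t\}$ has volume $t\sum_{k<d}\log^k(1/t)/k!$. This proves the second bound. The third follows by summing over the sets $\{2^ku<\Pi\le2^{k+1}u\}$, $k\ge0$. ∎

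For $T\subset\mathbb S$, put $J(b,T)=n^{1-p}\int_Tv_b^{1-p}$ if $p>2$, and $J(b,T)=0$ if $p\le2$.

**Lemma 5.3.** *Let $Z_1,\dots,Z_m$, $m\le n$, be i.i.d. with a density $g\le M$ that vanishes outside a set $E$. For $T\subset\mathbb S$ and $b\le1$,*
$$\mathbb E\int_T\Big|\frac1n\sum_{k=1}^m\big(K_{s,b}(Z_k)-K_bg(s)\big)\Big|^pds\le CM^{p/2}\Big(G(b)^p+\min\{J(b,T),J(b,E)\}\Big).$$
*If $p\le3$ and $nh\ge(\log n)^{6d}$, then $J(b,\mathbb S)\le CG(b)^p$. If $p>3$, then $J(b,\mathbb S)\le Cn^{1-p}h^{4-2p}$, and this is at most $CG(b)^p$ when $nh^2\ge1$.*

*Proof.* For independent centered variables and $p>2$, Rosenthal's inequality [15] states that
$$\mathbb E\Big|\sum_kY_k\Big|^p\le C\Big(\sum_k\mathbb EY_k^2\Big)^{p/2}+C\sum_k\mathbb E|Y_k|^p.$$
For $p\le2$, the first term suffices by Jensen's inequality.

Lemma 5.1 gives $\mathbb EK_{s,b}(Z_1)^2\le CM/v_b(s)$, and Lemma 5.2 gives $\int(nv_b)^{-p/2}\le CG(b)^p$. The integral of the second term is at most
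$$CMn^{1-p}\int_T\int_EK_{s,b}(x)^p\,dx\,ds.$$
Bound $p-1$ of the factors by $C/v_b(s)$ and integrate in $x$, or by $C/v_b(x)$ and integrate in $s$. Since $M\ge1$, the moment bound follows.

The bounds on $J(b,\mathbb S)$ follow from Lemma 5.2 with $q=(p-1)/2$, together with the identity $n^{1-p}h^{4-2p}=(nh^2)^{1-p/2}\,n^{-p/2}h^{2-p}$. ∎

**Lemma 5.4.** *The elements of $\Sigma(\beta,L)$ and their derivatives of order at most $m_\beta$ are bounded by a constant depending only on $d$, $L$ and $m_\beta$. In particular, if $\beta>2$, then $\Sigma(\beta,L)\subset\Sigma(2,L')$ for some $L'$. With a constant of the same kind, $\|K_bf-f\|_\infty\le Ch^\alpha$ for $f\in\Sigma(\beta,L)$ and $b\le1$.*

*Proof.* These facts are known [4, 5]. We give the argument because uniformity in $\beta$ is needed.

Let $T$ be the Taylor polynomial of $f$ of degree $m_\beta$ at the barycenter of $\mathbb S$. Then $f-T$ and its derivatives up to order $m_\beta$ are bounded by $CL$. Hence $\|T\|_1\le1+CL$, and equivalence of norms on polynomials of degree at most $m_\beta$ gives the first claim.

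If $\zeta$ has density $K_{s,b}$, then $\mathbb E\zeta_i=(s_i+b)/(1+(d+1)b)$ and $\operatorname{Var}\zeta_i\le b\,\mathbb E\zeta_i$. Thus
$$|\mathbb E\zeta_i-s_i|\le db,\qquad\mathbb E(\zeta_i-s_i)^2\le Cb(s_i+b).\tag{5.4}$$
For $\beta\le2$, Taylor's formula and Jensen's inequality give
$$|K_bf(s)-f(s)|\le C|\mathbb E\zeta-s|_1+L\,\mathbb E|\zeta-s|_1^\beta\le Cb^{\beta/2}.$$
The case $\beta>2$ follows from the inclusion. ∎

The next lemma is what allows us to compare estimators only away from the boundary. Its remainder depends on $a$ and not on $b$. The proof uses a coupling, in the spirit of the probabilistic treatment of beta operators by Adell, Badía and de la Cal [1].

**Lemma 5.5.** *Let $\beta\le2$, $f\in\Sigma(\beta,L)$, $b\le1$ and $0<a\le(4d+4)^{-2}$. Then*
$$\|K_bf-f\|_p\le C\|K_bf-f\|_{p,a}+Ca^{\beta/2}.$$

*Proof.* We first bound the second differences of $K_bf$. Let $s$ and $s+2e$ belong to $\mathbb S$, with $e\ne0$. Put $e_0=-\sum_{i=1}^de_i$ and $\lambda=\sum_{i=0}^de_i^+=\sum_{i=0}^de_i^-$.

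Take a Dirichlet vector with components $Y_i$, $Y_{ij}$ and $Y'_{ij}$, $0\le i,j\le d$. The component $Y_i$ has parameter $1+(s_i-2e_i^-)/b\ge1$. Both $Y_{ij}$ and $Y'_{ij}$ have parameter $e_i^-e_j^+/(\lambda b)$, and a component with parameter zero is zero. The parameters sum to $1/b+d+1$.

Let $z_i$ be the vertex of $\mathbb S$ whose $i$th coordinate equals one, $0\le i\le d$, and set
$$\zeta=\sum_i\Big(Y_i+\sum_j(Y_{ij}+Y'_{ij})\Big)z_i,\qquad U=\sum_{i,j}Y_{ij}(z_j-z_i),\qquad U'=\sum_{i,j}Y'_{ij}(z_j-z_i).$$
By the aggregation property of Dirichlet distributions, $\zeta$ has density $K_{s,b}$, both $\zeta+U$ and $\zeta+U'$ have density $K_{s+e,b}$, and $\zeta+U+U'$ has density $K_{s+2e,b}$. Moreover,
$$\mathbb E\big(|U|_1|U'|_1\big)\le4\,\mathbb E\Big(\sum_{i,j} Y_{ij}\sum_{i,j} Y'_{ij}\Big)=\frac{4(\lambda/b)^2}{(1/b+d+1)(1/b+d+2)}\le4\lambda^2.$$

Let $\Delta=f(\zeta+U+U')-f(\zeta+U)-f(\zeta+U')+f(\zeta)$. We have $|\Delta|\le2L|U|_1^\beta$ if $\beta\le1$, and $|\Delta|\le L|U|_1|U'|_1^{\beta-1}$ if $\beta>1$. The same bounds hold with $U$ and $U'$ exchanged. Taking geometric means gives $|\Delta|\le2L(|U|_1|U'|_1)^{\beta/2}$. By Jensen's inequality,
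$$|K_bf(s+2e)-2K_bf(s+e)+K_bf(s)|=|\mathbb E\Delta|\le8L\lambda^\beta.$$
The same bound holds for $f$ itself, by taking $\zeta=s$ and $U=U'=e$.

Now let $\bar z$ be the barycenter of $\mathbb S$, $\delta=(d+1)\sqrt a\le1/4$ and $e=\delta(\bar z-s)$. Then $\lambda\le\delta$, so $g=K_bf-f$ satisfies
$$|g(s)|\le2|g(s+e)|+|g(s+2e)|+16L\delta^\beta.$$
The maps $s\mapsto s+e$ and $s\mapsto s+2e$ are homotheties of ratio at least $1/2$ that send $\mathbb S$ into $\mathbb S_a$. Taking $L^p$ norms proves the lemma. ∎

The remaining lemmas serve the lower bounds. Recall that $f$ is flat if $d!/2\le f\le2\,d!$. For a bounded function $g$, write
$$\nu_n(g)=\frac1n\sum_{k=1}^ng(X_k)-\mathbb E_fg(X_1),\qquad g_b(x)=\int g(s)K_{s,b}(x)\,ds.$$
Then $\int g\,\xi_b=\nu_n(g_b)$. The map $g\mapsto g_b$ is the adjoint of $K_b$, so $\|g_b\|_2\le C\|g\|_2$.

**Lemma 5.6.** *Let $f$ be flat, let $g$ and $w$ be bounded, and let $0\le 3a_1<a_2\le1$. Then*
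$$\mathbb E_f\sup_{a_1<b\le a_2}\nu_n(g_b-w)^2\le\frac Cn\int_{a_1}^{a_2}\|g_b-w\|_2\big(\|g_b-w\|_2+\|g\|_2\big)\frac{db}b.$$

*Proof.* The function $Y(t)=\nu_n(g_{e^t}-w)$ is almost surely continuously differentiable. On an interval of length at least one, $\sup Y^2\le\int(Y^2+2|YY'|)$. With $b=e^t$, we have $\mathbb E_fY(t)^2\le C\|g_b-w\|_2^2/n$. By Lemma 5.1, $|b\,\partial_bg_b|\le C(|g|)_{2b}$, so $\mathbb E_fY'(t)^2\le C\|g\|_2^2/n$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 5.7.** *Fix $\beta,L>0$. Let $a_n\to0$ with $\liminf n^{2/5}h(a_n)^\alpha>0$. There are $c>0$ and, for large $n$, flat densities $f_n\in\Sigma(\beta,L)$ such that*
$$\mathbb P_{f_n}\Big(\inf_{a_n<b\le1}\|\tilde f_b-f_n\|_p\ge c\,h(a_n)^\alpha\Big)\longrightarrow1.$$

*Proof.* If $|g|\le1$, Lemma 5.6 with $w=0$ gives, for every flat $f$,
$$\mathbb E_f\sup_{a_n<b\le1}\Big(\int g\,\xi_b\Big)^2=O\Big(\frac{\log n}n\Big)=o\big(h(a_n)^{2\alpha}\big).$$
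Since $\|\cdot\|_p\ge\|\cdot\|_1$, it suffices to find $f_n$ and $g$, with $|g|\le1$, such that
$$\int g\,(f_n-K_bf_n)\ge c\,h(a_n)^\alpha\qquad\text{for all }b\in(a_n,1].\tag{5.5}$$

If $\beta\ge2$, take $g(s)=(1-(d+1)s_1)/d$ and $f_n=d!+g/2$. This is an affine flat density. Since $K_bg=g/(1+(d+1)b)$, the integral in (5.5) is at least $cb\ge ca_n=c\,h(a_n)^\alpha$.

If $\beta<2$, let $t=\delta\sqrt{a_n}$, where $\delta$ is a small constant, and let $\chi(s)=\cos(s_1/t)$. Take
$$f_n=d!+\frac L2t^\beta\Big(\chi-d!\int\chi\Big),\qquad g=\chi\mathbf 1_B,\qquad B=\Big[\frac1{4d},\frac1{2d}\Big]^d.$$
For large $n$, $f_n$ is flat and belongs to $\Sigma(\beta,L)$. For $s\in B$, Lemma 5.1 and (5.1) give
$$K_{s,b}(x)\le Cb^{-d/2}\prod_{i=1}^de^{-(s_i-x_i)^2/(4b)}.$$
The first marginal of $K_{s,b}$ is therefore bounded by $Cb^{-1/2}$. It is a beta density with parameters at least one, so its superlevel sets are intervals. The integral of $\cos(\cdot/t)$ over any interval is at most $2t$ in absolute value. Integrating over the levels gives
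$$|K_b\chi(s)|\le Ct/\sqrt b\le C\delta,\qquad s\in B,\ b>a_n.$$
Since $\int_B\chi^2\to|B|/2$, (5.5) holds when $\delta$ is small enough. ∎

**Lemma 5.8.** *Let $f$ be flat. Let $B=\prod_{i=1}^d[ak_i^2,a(k_i+1)^2)$, with $a>0$ and integers $k_i\ge1$, be contained in $[0,1/(2d)]^d$, and assume that $n|B|\ge1$. There are $\varepsilon_0,c,C>0$, depending only on $d$, such that*
$$W=\sqrt{n/|B|}\ \inf_{0<b\le\varepsilon_0a}\Big|\int_B\xi_b\Big|$$
*satisfies $\mathbb E_fW\ge c$ and $\mathbb E_fW^2\le C$.*

*Proof.* Let $g=\mathbf 1_B$. The second moment bound follows from $\|g_b\|_2^2\le C|B|$, applied with $b=\varepsilon_0a$.

For the lower bound, we first show that, when $\eta=b/a$ is small enough,
$$\|g_b-g\|_2^2\le C\eta^{1/5}|B|.\tag{5.6}$$
Put $t_i=ak_i^2$ and $R=\eta^{-1/10}$. For $x\in B$, let
$$N(x)=\{s:\ |s_i-x_i|\le R\sqrt{bt_i}\ \text{ for }1\le i\le d\}.$$
The $i$th side of $B$ has length at least $2\sqrt{at_i}$. Hence $N(x)\subset B$ for all $x\in B$ outside a set of measure at most $dR\sqrt\eta\,|B|$.

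Take such an $x$ and $s\in N(x)$. For $1\le i\le d$ we have $t_i\le x_i\le4t_i$, and $x_0\ge1/2\ge a$. So for $0\le i\le d$, the numbers $y_i=s_i/x_i-1$ satisfy
$$x_iy_i^2\le CR^2b,\qquad|y_i|\le CR\sqrt\eta\le1/2.$$
Since $\sum_ix_iy_i=0$, Taylor's formula gives
$$|\mathrm{KL}(s,x)-\mathrm{KL}(x,s)|=\Big|\sum_{i=0}^dx_i\big((2+y_i)\log(1+y_i)-2y_i\big)\Big|\le C\sum_{i=0}^dx_i|y_i|^3\le CbR^3\sqrt\eta.$$
By (5.3), $|\log r(s_i/b)-\log r(x_i/b)|\le2|y_i|$. As $R^3\sqrt\eta=\eta^{1/5}$, formula (5.2) yields
$$K_{s,b}(x)\ge(1-C\eta^{1/5})K_{x,b}(s).$$
By (5.4) and Chebyshev's inequality, $\int_{N(x)}K_{x,b}(s)\,ds\ge1-CR^{-2}$. Therefore $g_b(x)\ge1-C\eta^{1/5}$. Since $\int g_b=|B|$ and $g_b\ge0$,
$$\|g_b-g\|_1=2\int_B(1-g_b)_+\le C\eta^{1/5}|B|.$$
This implies (5.6), because $g_b\le C$.

Lemma 5.6, with $w=g$ and $a_1=0$, now gives
$$\mathbb E_f\sup_{0<b\le\varepsilon_0a}\nu_n(g_b-g)^2\le C\varepsilon_0^{1/10}|B|/n.\tag{5.7}$$
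On the other hand, $n\nu_n(g)$ is a centered binomial variable. Since $f$ is flat and $|B|\le|\mathbb S|/2$, its variance $v$ satisfies $v\ge n|B|/8\ge1/8$. Its fourth moment is at most $3v^2+v\le11v^2$. Hölder's inequality gives $\mathbb E_f|\nu_n(g)|\ge c\sqrt{|B|/n}$.

Finally, $|\int_B\xi_b|\ge|\nu_n(g)|-|\nu_n(g_b-g)|$. By (5.7), $\mathbb E_fW\ge c-C\varepsilon_0^{1/20}$, and it remains to choose $\varepsilon_0$ small. ∎

**Lemma 5.9.** *Let $f$ be flat, and suppose that some observation $x$ satisfies $b\le x_i\le1/(4d)$ for $1\le i\le d$. Put $w=h\sqrt{x_1\cdots x_d}$. There is $c_1>0$, depending only on $d$, such that $nw\le c_1$ implies*
$$\|\tilde f_b-f\|_p^p\ge c\,n^{-p}w^{1-p}.$$

*Proof.* The box $B=\prod_{i=1}^d[x_i,x_i+\sqrt{bx_i}]$ lies in $\mathbb S$ and has volume $w$. For $s\in B$ we have $v_b(s)\le Cw$, and $\mathrm{KL}(s,x)\le Cb$ by (5.1). The kernels are nonnegative, so Lemma 5.1 gives $\tilde f_b\ge c/(nw)$ on $B$. If $nw$ is small enough, then $\tilde f_b-f\ge c/(2nw)$ on $B$. Integrating over $B$ proves the lemma. ∎
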